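\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ba}{\mathbf a}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\qdr}{\mathrm{qdr}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\begin{document}
\title{Separating Semidefinite Approximations from Preselected Decision Rules in Two-Stage Robust and Distributionally Robust Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-stage robust and distributionally robust linear programs can be approximated by decision rules, by discretization, or by semidefinite approximations of a copositive reformulation. We prove that the third approach can be stronger than the first two by a polynomial factor. For each fixed $\gamma\in(0,1/4)$ we construct problems with $K$ uncertain parameters and size polynomial in $K$, in which only the here-and-now cost vector is random. With high probability, the coarsest semidefinite approximation is asymptotically exact over a 2-Wasserstein ball without support constraints, and it is within a constant factor over a box. In contrast, every linearly parameterized class of decision rules of dimension at most $2^{K^{\gamma/4}}$ overestimates the optimal value by a factor of $K^{1/4-\gamma}$. This remains true after the recourse problem is rewritten as any linear program of that size. The basis functions and the reformulation are arbitrary, except that they must be selected independently of the cost vector. A similar bound holds for preselected scenario sets. The exponent $1/4$ is sharp: under fixed costs, complete recourse and bounded polyhedral support, piecewise quadratic rules of polynomial size are no more conservative than the semidefinite approximation with radius and support inflated by $O(K^{1/4})$.
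\end{abstract}

\section{Introduction}

The wait-and-see decision of a two-stage problem is a function of the uncertain parameters, and a solution method has to replace this function with something finite. Decision rule methods confine it to the span of finitely many basis functions, which may be affine~\cite{BGGN}, polynomial~\cite{BIP} or obtained from a nonlinear lifting~\cite{GWK}. They can be strengthened by first rewriting the recourse problem, for example by eliminating some of its variables~\cite{GH,ZHS}. Discretization methods instead retain finitely many scenarios. The first family gives upper bounds on the optimal value, and the second gives lower bounds.

Hanasusanto and Kuhn~\cite{HK} proposed a third approach. They reformulate two-stage linear programs over 2-Wasserstein balls, and two-stage robust linear programs as a special case, as copositive programs. They then replace the copositive cone with the cone $\mathcal C^0$ of sums of a positive semidefinite and a non-negative matrix. They present the result as a method outside both classical families, and in their experiments it is far more accurate than quadratic decision rules. This leaves open whether the difference is fundamental. A richer basis or a better formulation of the recourse problem might always recover the accuracy of the semidefinite program at moderate cost.

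We show that this is not so, and we determine the exponent of the largest possible advantage. All results concern problems with fixed costs and complete recourse, and $K$ is the number of uncertain parameters.
\begin{enumerate}
\item[(i)] We prove a lower bound for all approximations that use $D$ variables in total and certify the cost of each scenario with $N$ linear inequalities. The inequalities may depend arbitrarily on the scenario and on all problem data except the here-and-now cost vector. This covers linearly parameterized decision rules, linear reformulations of the recourse problem and their combinations. For sums of at most $K$ maxima of $K^{4k+8}$ random linear functions over a box, with high probability such an approximation improves on a static decision by a factor of only $O(K^{1/k}\log N\log D)$, for any integer $k\ge1$ and $N\le 2^K$.
\item[(ii)] If the number of maxima is about $\sqrt K/\ln K$, the $\mathcal C^0$ approximation of these problems is within a factor of $\sqrt{\pi/2}+o(1)$ over the box, and within $1+o(1)$ over a Wasserstein ball without support constraints. The approximations in (i) lose a factor of $K^{1/4-\gamma}$ even at size $2^{K^{\gamma/4}}$. Preselected sets of $2^{\sqrt K}$ scenarios lose a factor of order $K^{1/4}$.
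\item[(iii)] For every problem with bounded polyhedral support, tractable piecewise quadratic rules match the $\mathcal C^0$ approximation up to an inflation of the radius and the support by $O(K^{1/4})$. Hence the exponent in (ii) is the largest by which $\mathcal C^0$ can outperform decision rules. An example shows that quadratic rules can also be much better than $\mathcal C^0$, so neither method dominates the other.
\end{enumerate}
Some restriction on the choice of the basis is unavoidable in (i), since the optimal policy of a fully known problem spans a space of dimension one. The results are asymptotic, and the degree of the polynomial that bounds the size of our instances grows as $\gamma$ decreases.

The closest earlier result is due to Xu and Burer~\cite{XB}, who found the copositive reformulation of the robust problem with uncertain right-hand sides independently. They show that their semidefinite approximation is at least as strong as affine rules, and that it is exact on a family where affine rules have an unbounded gap. Related comparisons appear in~\cite{AD}. Polynomial gaps for affine rules go back to Bertsimas and Goyal~\cite{BG}, and Lecl\`ere~\cite{L} characterizes when affine rules are exact for all right-hand sides. El Housni and Goyal~\cite{EG} prove limitations of piecewise static policies under uncertain constraint coefficients. Each of these lower bounds concerns one specific class of policies. We are not aware of an earlier separation from a semidefinite approximation that holds for arbitrary basis functions.

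Our model also contains all finite linear programs, for which polynomial gaps to semidefinite programs are known from Braun, Fiorini, Pokutta and Steurer~\cite{BFPS}. Their bounds do not apply to decision rules, because a nonlinear basis produces exponentially or infinitely many constraints. From that literature we borrow the factorization argument of Yannakakis~\cite{Y} and the use of entropy to find an almost uniform coordinate~\cite{BM,CLRS}. To handle arbitrary basis functions we combine these with Pisier's proof that the $K$-convexity constant of a normed space is at most logarithmic in its dimension~\cite{P}.

Section~\ref{sec:model} defines the approximations to be compared. Section~\ref{sec:sep} proves the separation, and Section~\ref{sec:sharp} shows that its exponent is sharp.

\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ for the sum of the absolute entries of a vector or matrix. The identity matrix is $\mathbb I$, and $\log$ has base two. A subscript on $\EE$ that ranges over a finite set indicates a uniform average. For $A\subseteq[K]$ and $f:\{\pm1\}^K\to\RR$ we set $\chi_A(\xi)=\prod_{l\in A}\xi_l$ and $\hat f(A)=\EE_\xi f(\xi)\chi_A(\xi)$.

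\section{Problem Formulation}\label{sec:model}

We consider the model of~\cite{HK} with fixed costs,
\begin{equation}\label{eq:main}
\opt=\inf_{x\in\mathcal X}\ c^\top x+\cZ(x),\qquad
\cZ(x)=\sup_{\mathbb P\in\mathcal B}\EE_{\mathbb P}[Z(x,\xi)],
\end{equation}
where $\mathcal X$ is a polyhedron and
\[
Z(x,\xi)=\min_y\{q^\top y: T(x)\xi+h(x)\le Wy\}
=\max_{p\in\RR^M_+}\{(T(x)\xi+h(x))^\top p: W^\top p=q\}.
\]
The maps $T$ and $h$ are affine. Throughout the paper we assume that the maximization problem is feasible and that the recourse is complete, meaning that $Wy^+>0$ for some $y^+$. The dual feasible set is then a polytope.

The support is a polyhedron $\Xi=\{\xi\in\RR^K:\sigma_l(\xi)\ge0\ \forall l\in[J]\}$, where $\sigma_l(\xi)=t_l-S_l\xi$ and $J=0$ is allowed. The ambiguity set $\mathcal B$ is the 2-Wasserstein ball of radius $\epsilon>0$ around the uniform distribution on samples $\hat\xi_1,\dots,\hat\xi_I\in\Xi$. It consists of all averages $\frac1I\sum_i\mathbb P_i$ of distributions on $\Xi$ with $\frac1I\sum_i\EE_{\mathbb P_i}\|\xi-\hat\xi_i\|^2\le\epsilon^2$. If $\Xi$ is bounded and $\epsilon$ is large, then \eqref{eq:main} is the two-stage robust problem over $\Xi$.

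We use the $\mathcal C^0$ approximation in its moment form.

\begin{defi}[Admissible Functional]
A linear functional $L$ on the polynomials of degree at most two in $(\xi,p)$ is \emph{admissible for $\Xi$} if $L[1]=1$, if $L[g^2]\ge0$ and $L[g\cdot(W^\top p-q)]=0$ for every affine function $g$, and if $L[gg']\ge0$ for all $g,g'\in\{1,p_1,\dots,p_M,\sigma_1,\dots,\sigma_J\}$.
\end{defi}

The semidefinite upper bound on $\cZ(x)$ is
\begin{equation}\label{eq:sdp}
\cZ_\sdp(x;\epsilon,\Xi)=\sup\Big\{\frac1I\sum_{i}L_i\big[(T(x)\xi+h(x))^\top p\big]:\ L_i\text{ admissible},\ \frac1I\sum_iL_i\big[\|\xi-\hat\xi_i\|^2\big]\le\epsilon^2\Big\}.
\end{equation}
For supports in the format of~\cite{HK}, this is their completely positive program with doubly non-negative matrices in place of completely positive ones. Its conic dual is their $\mathcal C^0$ approximation. The two have the same value because the feasible set of \eqref{eq:sdp} is non-empty and compact. Indeed, the budget bounds the moments of $\xi$, and $L_i[(p^\top Wy^+)^2]=(q^\top y^+)^2$ bounds those of $p$. We write $\opt_\sdp$ for the value of \eqref{eq:main} with $\cZ_\sdp$ in place of $\cZ$.

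The next definition isolates the only property of decision rule methods that we need. Let $\cV\subseteq\Xi$ be a set of scenarios whose Dirac distributions belong to $\mathcal B$.

\begin{defi}[Linear Scheme]\label{def:scheme}
A \emph{linear scheme of size $(N,D)$} on $\cV$ has a variable $z\in\RR^D$ whose coordinates include $x$ and a scalar $\tau$. To each $\xi\in\cV$ it assigns a polyhedron
\[
P(\xi)=\{z\in\RR^D: g_j(\xi,z)\ge0\ \ \forall j\in[N]\}
\]
such that $z\in P(\xi)$ implies $Z(x,\xi)\le\tau$. The functions $g_j$ are affine in $z$ and arbitrary in $\xi$. The value of the scheme is
\[
\opt_\lin=\inf\{c^\top x+\tau:\ x\in\mathcal X,\ z\in P(\xi)\ \ \forall\xi\in\cV\}.
\]
\end{defi}

We do not require that $\opt_\lin$ can be computed efficiently.

\begin{ex}[Methods Covered]\label{ex:covered}
Each of the following methods has a value of at least $\opt_\lin$ for a linear scheme of the corresponding size.
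\begin{enumerate}
\item[(a)] \emph{Decision rules.} Let $y(\xi)=\sum_r z_ry^r(\xi)$ with arbitrary functions $y^r$. Define $P(\xi)$ by $x\in\mathcal X$, $T(x)\xi+h(x)\le Wy(\xi)$ and $q^\top y(\xi)\le\tau$. A feasible rule satisfies these constraints when $\tau$ is its worst-case expected cost. This includes polynomial and lifted rules and piecewise rules on a given partition.
\item[(b)] \emph{Reformulated recourse.} Before applying (a), replace the recourse problem with any linear program whose right-hand side is affine in $x$ and whose value is at least $Z(x,\xi)$ for $x\in\mathcal X$. Its coefficients may depend on $\xi$. This includes Fourier--Motzkin elimination and partial enumeration of dual vertices.
\item[(c)] \emph{Finite linear programs.} Take any polyhedron on which $\tau\ge\cZ(x)$ holds, and use it as $P(\xi)$ for all $\xi$. This includes polyhedral inner approximations of the copositive cone.
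\end{enumerate}
\end{ex}

Finally, the \emph{discretization} associated with a finite set $\Xi'\subseteq\Xi$ keeps only the distributions in $\mathcal B$ that are supported on $\Xi'$. We denote the resulting value of \eqref{eq:main} by $\opt_\dis$.

\section{Separation for Sums of Maxima}\label{sec:sep}

In this section $\Xi$ is any polyhedron that contains $[-1,1]^K$, there is one sample $\hat\xi_1=0$, and $\epsilon=\sqrt K$. We take $\cV=\{\pm1\}^K$. For $\Xi=[-1,1]^K$ this is the robust problem over a box, and for $\Xi=\RR^K$ it is a Wasserstein problem without support constraints.

Given integers $n$ and $R$, let $\mathcal X$ be the set of pairs $x=(T^+,T^-)$ of non-negative $nR\times K$ matrices whose sum has all entries equal to one. We index the rows of $T(x)=T^+-T^-$ by $(b,a)\in[n]\times[R]$, view them as vectors $T_{ba}(x)$, and set
\begin{equation}\label{eq:instance}
Z(x,\xi)=\min\Big\{\sum_{b\in[n]}y_b:\ y_b\ge T_{ba}(x)^\top\xi\ \ \forall b,a\Big\}
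=\sum_{b\in[n]}\max_{a\in[R]}T_{ba}(x)^\top\xi .
\end{equation}
The dual feasible set is a product of $n$ simplices.

Only the cost vector is random. Draw a matrix $T^\circ$ with independent rows $v_{ba}$ that are uniform on $\{\pm1\}^K$, and define $c$ through
\[
c^\top x=4K\,\|T(x)-T^\circ\|_1\qquad\forall x\in\mathcal X .
\]
This function is linear, since each entry of $T(x)-T^\circ$ has modulus twice the corresponding entry of $T^+$ or $T^-$. Let $x^\circ$ be the decision with $T(x^\circ)=T^\circ$. Every $\mathbb P\in\mathcal B$ satisfies $\EE_{\mathbb P}\|\xi\|\le\sqrt K$, so that $|\cZ(x)-\cZ(x^\circ)|\le\sqrt K\|T(x)-T^\circ\|_1$. Hence $\opt=\cZ(x^\circ)$.

We call a linear scheme or a scenario set \emph{preselected} if it does not depend on $c$. It may depend on all other data of the problem.

\subsection{An Upper Bound on $\opt_\sdp$}

The semidefinite program succeeds because it can reproduce the second-moment argument behind the Johnson bound of coding theory.

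\begin{prop}\label{prop:sdp}
Let $\mu=\sqrt{6K\ln(nR)}$. With probability at least $1-1/(nR)$,
\[
\opt_\sdp\le K\sqrt{n(1+n\mu/K)} .
\]
On the same event, $\opt\ge K\sqrt{n(1-n\mu/K)}$ if $n\mu\le K$ and $\Xi$ contains the ball of radius $\sqrt K$ around the origin.
\end{prop}

\begin{proof}
By Hoeffding's inequality and a union bound, with the stated probability $|v_{ba}^\top v_{b'a'}|\le\mu$ whenever $b\ne b'$. Let $L$ be feasible in \eqref{eq:sdp}, and put $u(p)=\sum_{b,a}p_{ba}v_{ba}$. For fixed $b$ and $b'$, the numbers $L[p_{ba}p_{b'a'}]$ are non-negative and sum to one. Therefore $L[\|u\|^2]\le nK+n^2\mu$. The Cauchy--Schwarz inequality for $L$ gives $L[u^\top\xi]\le\sqrt{K(nK+n^2\mu)}$. As $c^\top x^\circ=0$, the first claim follows.

The vector $u^\circ=\sum_bv_{b1}$ satisfies $\|u^\circ\|^2\ge nK-n^2\mu$. The second claim follows by using the Dirac distribution at a point of norm $\sqrt K$ in the direction of $u^\circ$.
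\end{proof}

\subsection{A Lower Bound on $\opt_\lin$}

Over the box, the static decision $y_b=K$ costs $nK$. We will show that linear schemes do little better. The idea is that a scheme with few constraints pays little attention to a typical term of \eqref{eq:instance}. It must therefore react when $\xi$ is slightly biased towards one of the vectors $v_{ba}$ in that term. With few variables, it cannot recognize such a bias.

To describe biased scenarios we use the operator
\[
U_\delta f(v)=\sum_{A\subseteq[K]}\delta^{|A|}\hat f(A)\chi_A(v).
\]
For $|\delta|\le1$, this is the expectation of $f(\xi)$ when $\xi\in\cV$ has independent coordinates and mean $\delta v$. The following lemma is Pisier's argument~\cite{P} applied to all Fourier levels. Its proof is included in the appendix.

\begin{lem}\label{lem:pisier}
Let $k,m\ge1$ be integers, let $0<\delta\le1/(4m)$, and let $V$ be a linear space of real functions on $\cV$ with $\dim V\le2^m$. Then
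\[
H_V(v)=\max\Big\{\Big|\sum_{|A|>k}\delta^{|A|}\hat f(A)\chi_A(v)\Big|:\ f\in V,\ \max_\xi|f(\xi)|\le1\Big\}
\]
satisfies $H_V\le3K^k$ and $\EE_vH_V(v)\le2(2m\delta)^k$.
\end{lem}

The second lemma says that a bounded density has few marginals with high peaks.

\begin{lem}\label{lem:entropy}
Let $\rho$ be a probability density with respect to the uniform distribution on $[R]^n$, with marginal densities $\varphi_1,\dots,\varphi_n$. Then
\[
\sum_{b\in[n]}\big(1-\EE_a\min\{\varphi_b(a),2\}\big)\le\ln\max_\ba\rho(\ba).
\]
\end{lem}

\begin{proof}
The convex function $s\ln s-s+1$ lies above its tangents at $s=1$ and $s=e$, and hence above $\max\{s-2,0\}$. The $b$-th summand is thus at most $\EE_a\varphi_b(a)\ln\varphi_b(a)$. By subadditivity of entropy, these quantities add up to at most $\EE_\ba\rho(\ba)\ln\rho(\ba)\le\ln\max\rho$.
\end{proof}

\begin{thm}[Lower Bound for Linear Schemes]\label{thm:lower}
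Let $k\ge1$ be an integer, $K\ge24$, $n\le K$ and $R\ge K^{4k+8}$. For every preselected linear scheme of size $(N,D)$ with $2\le N\le2^K$, with probability at least $1-e^{-\sqrt R}$,
\begin{equation}\label{eq:lower}
\opt_\lin\ge\frac{nK^{1-1/k}}{400\,\log N\,\log D}.
\end{equation}
\end{thm}

\begin{proof}
We may assume that every $P(\xi)$ is non-empty, as otherwise $\opt_\lin=\infty$.

\emph{Step 1: Objects determined by the scheme.} For $\ba=(a_1,\dots,a_n)\in[R]^n$, the affine function $z\mapsto\tau-\sum_bT_{ba_b}(x)^\top\xi$ is non-negative on $P(\xi)$. Put $g_0=1$. Farkas' lemma provides multipliers $\nu_j(\xi,\ba)\ge0$ with
\begin{equation}\label{eq:farkas}
\tau-\sum_{b}T_{ba_b}(x)^\top\xi=\sum_{j=0}^N\nu_j(\xi,\ba)\,g_j(\xi,z)\qquad\forall z\in\RR^D.
\end{equation}
Write $\nu_j(\xi,\ba)=\bar\nu_j(\xi)\rho_{j\xi}(\ba)$, where $\bar\nu_j(\xi)\ge0$ and $\rho_{j\xi}$ is a probability density on $[R]^n$. Let $\varphi_{j\xi b}$ be its $b$-th marginal density, and set $\psi_{j\xi b}=\min\{\varphi_{j\xi b},2\}$. Let $V_{ba}$ be the span of the functions
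\[
\xi\mapsto\sum_{j=0}^N g_j(\xi,z)\,\bar\nu_j(\xi)\,\psi_{j\xi b}(a),\qquad z\in\RR^D .
\]
These functions depend affinely on $z$, so $\dim V_{ba}\le D+1$. None of these objects depends on $T^\circ$.

\emph{Step 2: A likely event.} Set
\[
m=\lceil\log(D+1)\rceil,\qquad\delta=\frac{K^{-1/k}}{32m},\qquad\beta=\frac1{2K^{k+1}} .
\]
Consider the event that, for all $b,j,\xi$ and all $A$ with $1\le|A|\le k$,
\begin{equation}\label{eq:event}
\big|\EE_a\psi_{j\xi b}(a)\chi_A(v_{ba})\big|\le\beta,\qquad
\|\EE_av_{ba}\|_\infty\le\beta,\qquad
\EE_aH_{V_{ba}}(v_{ba})\le\frac1{4K}.
\end{equation}
The first two conditions concern averages of $R$ independent centered variables in $[-2,2]$. The third concerns an average of $R$ independent variables in $[0,3K^k]$, whose means are at most $1/(8K)$ by Lemma~\ref{lem:pisier}. By Hoeffding's inequality, each one-sided scalar condition fails with probability at most
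\[
\exp\big(-RK^{-2k-2}/288\big)\le\exp\big(-K^2\sqrt R/288\big)\le e^{-2\sqrt R}.
\]
There are at most $K^k$ sets $A$, and hence at most $2^{2K+3}K^{k+1}\le e^{\sqrt R}$ such conditions. Thus \eqref{eq:event} has probability at least $1-e^{-\sqrt R}$, and we assume from now on that it holds.

\emph{Step 3: Normalizing a feasible solution.} Let $z$ be any feasible solution of the scheme, and abbreviate $T=T(x)$. The defining property of the scheme at $\xi$ and $-\xi$ gives
\begin{equation}\label{eq:twosided}
\Big|\sum_bT_{ba_b}^\top\xi\Big|\le\tau\qquad\forall\xi\in\cV,\ \forall\ba\in[R]^n.
\end{equation}
In particular $\tau\ge0$. If $\|T-T^\circ\|_1>K/4$, then the objective value exceeds $K^2$ and hence the right-hand side of \eqref{eq:lower}. We may therefore assume that $\|T-T^\circ\|_1\le K/4$. By the second condition in \eqref{eq:event}, the vectors $w_{ba}=T_{ba}+\sum_{b'\ne b}\EE_{a'}T_{b'a'}$ then satisfy
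\begin{equation}\label{eq:signal}
w_{ba}^\top v_{ba}\ge K-Kn\beta-K/4\ge K/2 .
\end{equation}
Averaging \eqref{eq:twosided} shows that $|w_{ba}^\top\xi|\le\tau$ on $\cV$, so $\tau>0$.

Define $\pi_j(\xi)=g_j(\xi,z)\bar\nu_j(\xi)/\tau\ge0$. By \eqref{eq:farkas} and \eqref{eq:twosided},
\begin{equation}\label{eq:mixture}
\sum_{j=0}^N\pi_j(\xi)\rho_{j\xi}(\ba)=1-\frac1\tau\sum_bT_{ba_b}^\top\xi\le2 .
\end{equation}
Averaging over $\ba$ and $\xi$ yields $\EE_\xi\sum_j\pi_j(\xi)=1$. The function
\[
F_{ba}(\xi)=\sum_{j=0}^N\pi_j(\xi)\psi_{j\xi b}(a)
\]
belongs to $V_{ba}$. Averaging \eqref{eq:mixture} over all $\ba$ with $a_b=a$ and using $\psi\le\varphi$, we find
\begin{equation}\label{eq:Fbound}
0\le F_{ba}(\xi)\le1-w_{ba}^\top\xi/\tau\le2 .
\end{equation}
Since $U_\delta$ is an expectation, \eqref{eq:signal} and \eqref{eq:Fbound} imply
\begin{equation}\label{eq:biased}
U_\delta F_{ba}(v_{ba})\le1-\frac{\delta K}{2\tau}\qquad\forall b,a .
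\end{equation}

\emph{Step 4: A term that loses little by truncation.} If $\pi_j(\xi)>0$, then $\max\rho_{j\xi}\le2/\pi_j(\xi)$ by \eqref{eq:mixture}. Lemma~\ref{lem:entropy} and Jensen's inequality give
\[
\sum_b\big(1-\EE_a\EE_\xi F_{ba}(\xi)\big)\le\EE_\xi\sum_{j:\,\pi_j(\xi)>0}\pi_j(\xi)\ln\frac2{\pi_j(\xi)}\le\ln(2N+2).
\]
We can thus fix an index $b$ with
\begin{equation}\label{eq:unbiased}
\EE_a\EE_\xi F_{ba}(\xi)\ge1-\frac{\ln(2N+2)}n .
\end{equation}

\emph{Step 5: The bias is not detected.} For $1\le|A|\le k$, the first condition in \eqref{eq:event} yields
\[
\big|\EE_a\hat F_{ba}(A)\chi_A(v_{ba})\big|
=\Big|\EE_\xi\sum_j\pi_j(\xi)\chi_A(\xi)\,\EE_a\psi_{j\xi b}(a)\chi_A(v_{ba})\Big|\le\beta .
\]
By \eqref{eq:Fbound}, the sets with $|A|>k$ contribute at most $2H_{V_{ba}}(v_{ba})$ in modulus to $U_\delta F_{ba}(v_{ba})$. The third condition in \eqref{eq:event} now gives
\[
\big|\EE_aU_\delta F_{ba}(v_{ba})-\EE_a\EE_\xi F_{ba}(\xi)\big|\le K^k\beta+\frac1{2K}=\frac1K\le\frac1n .
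\]
Comparing with \eqref{eq:biased} and \eqref{eq:unbiased}, we obtain $\delta K/(2\tau)\le(1+\ln(2N+2))/n$, that is,
\[
\tau\ge\frac{nK^{1-1/k}}{64\,m\,(1+\ln(2N+2))}.
\]
As $m\le2\log D$, $1+\ln(2N+2)\le3\log N$ and $c^\top x\ge0$, this proves \eqref{eq:lower}.
\end{proof}

\subsection{An Upper Bound on $\opt_\dis$}

For discretizations, a union bound suffices.

\begin{prop}\label{prop:dis}
For every preselected finite set $\Xi'\subseteq\Xi$, with probability at least $1-R^{-n}$,
\[
\opt_\dis\le\sqrt{nK\,(4n\ln R+2\ln|\Xi'|)}.
\]
\end{prop}

\begin{proof}
Let $s^2=4n\ln R+2\ln|\Xi'|$. For fixed $\xi$ and $\ba$, the sum $\sum_bv_{ba_b}^\top\xi$ exceeds $s\sqrt n\|\xi\|$ with probability at most $e^{-s^2/2}$. There are $R^n|\Xi'|$ such sums. With the stated probability we thus have $Z(x^\circ,\xi)\le s\sqrt n\|\xi\|$ on $\Xi'$. The claim follows from $\EE_{\mathbb P}\|\xi\|\le\sqrt K$.
\end{proof}

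\subsection{Comparison of the Three Approximations}

Combining the three estimates gives our main result.

\begin{thm}[Separation]\label{thm:main}
Fix $\gamma\in(0,1/4)$, and consider the instances \eqref{eq:instance} with $k=\lceil4/\gamma\rceil$, $n=\lfloor\sqrt K/\ln K\rfloor$ and $R=K^{4k+8}$. For each $K$, preselect a linear scheme with $\log N,\log D=O(K^{\gamma/4})$ and a set of at most $2^{\sqrt K}$ scenarios. With probability tending to one as $K\to\infty$:
\begin{enumerate}
\item[(i)] $\opt\le\opt_\sdp\le(\sqrt{\pi/2}+o(1))\,\opt$. If $\Xi$ contains the ball of radius $\sqrt K$ around the origin, then $\opt_\sdp\le(1+o(1))\,\opt$.
\item[(ii)] $\opt_\lin\ge K^{1/4-\gamma}\,\opt_\sdp$.
\item[(iii)] $\opt_\dis\le O(K^{-1/4})\,\opt$.
\end{enumerate}
\end{thm}

\begin{proof}
Here $n\mu/K=O(1/\sqrt{\ln K})$. Proposition~\ref{prop:sdp} therefore gives $\opt_\sdp\le(1+o(1))K\sqrt n$ and the second part of (i). A Dirac distribution at a vertex of the cube shows that $\opt\ge\|\sum_bv_{b1}\|_1$. This is a sum of $K$ independent variables with mean $(\sqrt{2/\pi}+o(1))\sqrt n$ and variance at most $n$. By Chebyshev's inequality, $\opt\ge(\sqrt{2/\pi}-o(1))K\sqrt n$ with probability tending to one, which completes (i).

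By Theorem~\ref{thm:lower}, the ratio $\opt_\lin/\opt_\sdp$ is at least of order
\[
\sqrt n\,K^{-1/k-\gamma/2}=\Omega\big(K^{1/4-3\gamma/4}/\sqrt{\ln K}\big),
\]
which implies (ii). Finally, $4n\ln R+2\ln|\Xi'|=O(\sqrt K)$, so (iii) follows from Proposition~\ref{prop:dis}.
\end{proof}

\begin{rem}[Role of the Assumptions]
Both size limits are needed. Over the box, a scheme is exact if it lists all $R^n$ dual vertices, or if it has a separate wait-and-see decision for each of the $2^K$ vertices of the box. The independence from $c$ can be weakened: by a union bound, (ii) still holds if the best of $e^{\sqrt R/2}$ preselected schemes is chosen after $c$ is revealed. The theorem does not cover partitions, basis functions or scenarios that are optimized without restriction for the given $c$. Nor does it cover nonlinear rules for the dualized problem of~\cite{BR} when their feasibility is certified by semidefinite constraints.
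\end{rem}

\begin{rem}[Larger Gaps to the Optimum]
Take $\Xi=[-1,1]^K$ and $n=K$. Proposition~\ref{prop:dis} with $\Xi'=\cV$ gives $\opt=O(K^{3/2}\sqrt{\ln K})$. By Theorem~\ref{thm:lower}, preselected schemes of the size in Theorem~\ref{thm:main} then lose a factor of $K^{1/2-\gamma}$ with high probability. Proposition~\ref{prop:sdp} no longer shows that $\opt_\sdp$ is accurate in this regime.
\end{rem}

\section{Sharpness of the Separation}\label{sec:sharp}

We return to the general problem of Section~\ref{sec:model} and assume that $\Xi$ is bounded. With $\omega_l=\max_{\xi\in\Xi}\sigma_l(\xi)$, we define the inflated support
\[
\Xi_\alpha=\{\xi:\sigma_l(\xi)+\alpha\omega_l\ge0\ \ \forall l\in[J]\},\qquad\text{where }\alpha=20K^{1/4}.
\]
We will show that the semidefinite bound for $\Xi_\alpha$ and radius $\alpha\epsilon$ is never smaller than a decision rule bound for the original problem.

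\subsection{Simulation by Quadratic Decision Rules}

For $\hat\xi\in\Xi$ and $r>0$, let $\cQ$ be the convex cone generated by the squares of affine functions of $\xi$, the products $gg'$ with $g,g'\in\{1,\sigma_1,\dots,\sigma_J\}$, and the function $r^2-\|\xi-\hat\xi\|^2$. Its elements are non-negative at all points of $\Xi$ within distance $r$ of $\hat\xi$. The best cost that a quadratic rule can certify there by means of $\cQ$ is
\begin{equation}\label{eq:tau}
\tau(x;\hat\xi,r)=\inf\big\{\tau:\ y(\cdot)\text{ quadratic},\ Wy(\xi)-T(x)\xi-h(x)\in\cQ^M,\ \tau-q^\top y(\xi)\in\cQ\big\}.
\end{equation}
This is a semidefinite program of the kind used for quadratic rules in~\cite{BIP,XH}.

\begin{lem}\label{lem:sim}
There is a functional $L$, admissible for $\Xi_\alpha$, with $L[\|\xi-\hat\xi\|^2]\le80\sqrt K\,r^2$ and $L[(T(x)\xi+h(x))^\top p]\ge\tau(x;\hat\xi,r)$.
\end{lem}

\begin{proof}
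After a translation we may assume that $\hat\xi=0$. We suppress $x$ and write $Z_0=Z(x,0)$. The constant function $1$ is interior to $\cQ$, so a large constant multiple of $y^+$ and a large $\tau$ form a Slater point of \eqref{eq:tau}. The value of \eqref{eq:tau} is at least $Z_0$. By conic duality there are linear functionals $\ell_0,\dots,\ell_M$, non-negative on $\cQ$, such that
\begin{equation}\label{eq:dual}
\ell_0[1]=1,\qquad W^\top(\ell_1[f],\dots,\ell_M[f])^\top=\ell_0[f]\,q\quad\text{for all quadratic }f,
\end{equation}
and such that the value of \eqref{eq:tau} equals $\sum_{j\in[M]}\ell_j[(T\xi+h)_j]$.

Put $\ell_*=Z_0\ell_0-\sum_{j\in[M]}h_j\ell_j$ and $G=\sum_{j\in[M]}\ell_j[(T\xi)_j]$. By \eqref{eq:dual} and weak duality for the recourse problem, $\ell_*$ is non-negative on $\cQ$. The value of \eqref{eq:tau} is $Z_0-\ell_*[1]+G$. If $G\le\ell_*[1]$, we let $L$ be the evaluation at $\xi=0$ and an optimal dual solution $p$. We may thus assume that $G>\ell_*[1]\ge0$.

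\emph{Whitening.} The functional $\ell_0+\ell_*/G$ is non-negative on $\cQ$ and maps $1$ to at most $2$. Let $\Sigma=(\ell_0+\ell_*/G)[\xi\xi^\top]\succeq0$. As $0\in\Xi$, we have $0\le t_l\le\omega_l$ and $|S_l\xi|\le\omega_l$ on $\Xi$. By Farkas' lemma, the functions $\omega_l\pm S_l\xi$ and their product belong to $\cQ$. Therefore
\begin{equation}\label{eq:moments}
\tr\Sigma\le2r^2,\qquad S_l\Sigma S_l^\top\le2\omega_l^2,\qquad|\ell_j[S_l\xi]|\le\omega_l\,\ell_j[1]\quad(j=0,\dots,M).
\end{equation}
If $\Sigma d=0$, then $\ell_0[(d^\top\xi)^2]=0$. Complete recourse and \eqref{eq:dual} then force $\ell_j[(d^\top\xi)^2]=0$, and hence $\ell_j[d^\top\xi]=0$, for all $j$. Let $\eta$ be the image of $\xi$ under the pseudoinverse of $\Sigma^{1/2}$. For $j\in\{0,\dots,M,*\}$ set
\[
\beta_j=\ell_j[1],\qquad f_j=\ell_j[\eta],\qquad F_j=\ell_j[\eta\eta^\top].
\]
We have just shown that $\ell_j[\xi]=\Sigma^{1/2}f_j$. Moreover $F_0\preceq\mathbb I$ and $F_*\preceq G\,\mathbb I$, and the Cauchy--Schwarz inequality gives $\|f_0\|\le1$ and $\|f_*\|\le G$.

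\emph{Construction of $L$.} Define
\[
\Gamma_{jj'}=2\beta_j\beta_{j'}+\frac{2}{\sqrt K}f_j^\top f_{j'}+\frac1K\tr(F_jF_{j'})
=\beta_j\beta_{j'}+\tr(X_jX_{j'}),\qquad
X_j=\begin{bmatrix}\beta_j&K^{-1/4}f_j^\top\\K^{-1/4}f_j&K^{-1/2}F_j\end{bmatrix}.
\]
Each $X_j$ is positive semidefinite, so $\Gamma_{jj'}\ge\beta_j\beta_{j'}\ge0$. The bounds above yield $2\le\Gamma_{00}\le5$ and $\Gamma_{0*}\le5G$. With the convention $p_0=1$, we set
\[
L[p_jp_{j'}]=\Gamma_{jj'}/\Gamma_{00},\qquad L[p_j\xi]=4\,\ell_j[\xi],\qquad L[\xi\xi^\top]=40\sqrt K\,\Sigma\qquad(j,j'=0,\dots,M).
\]
Then $L[\|\xi\|^2]\le80\sqrt Kr^2$ by \eqref{eq:moments}, and
\[
L[(T\xi+h)^\top p]=4G+Z_0-\Gamma_{0*}/\Gamma_{00}\ge Z_0+\tfrac32G\ge\tau(x;0,r).
\]

\emph{Admissibility.} We have $L[1]=1$ and $L[p_jp_{j'}]\ge0$. The equality conditions follow from \eqref{eq:dual}, because $L[p_jp_{j'}]$ and $L[p_j\xi]$ are linear in $\ell_j$. Let $B$ be the matrix with rows $f_0^\top,\dots,f_M^\top$. The three terms that define $\Gamma$ are Gram matrices, so $\Gamma/\Gamma_{00}\succeq\frac2{5\sqrt K}BB^\top$. The moment matrix of $L$ thus dominates
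\[
\frac1{40\sqrt K}\begin{bmatrix}4B\\40\sqrt K\,\Sigma^{1/2}\end{bmatrix}\begin{bmatrix}4B\\40\sqrt K\,\Sigma^{1/2}\end{bmatrix}^\top\succeq0 .
\]
The inequalities of $\Xi_\alpha$ read $d_l-S_l\xi\ge0$ with $d_l=t_l+\alpha\omega_l\ge\alpha\omega_l$. Since $L[p_j]\ge\beta_j/5$, we obtain from \eqref{eq:moments} that
\[
L[p_j(d_l-S_l\xi)]\ge(\alpha/5-4)\,\omega_l\beta_j\ge0\qquad(j=0,\dots,M).
\]
Also by \eqref{eq:moments}, $|L[S_l\xi]|\le4\omega_l\le d_l/5$ and $|L[S_l\xi\cdot S_{l'}\xi]|\le80\sqrt K\omega_l\omega_{l'}\le d_ld_{l'}/5$. Hence $L[(d_l-S_l\xi)(d_{l'}-S_{l'}\xi)]\ge\frac25d_ld_{l'}\ge0$.
\end{proof}

To treat the Wasserstein ball, we use one rule for each sample, as in~\cite{BSS}, and for each dyadic distance from that sample. Let $\Delta=\max_i\max_{\xi\in\Xi}\|\xi-\hat\xi_i\|$. Set $r_{-1}=0$ and $r_m=2^m\epsilon$ for $m=0,\dots,\bar m$, where $\bar m\ge0$ is the first index with $r_{\bar m}\ge\Delta$. Define
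\begin{equation}\label{eq:qdr}
\cZ_\qdr(x)=\min_{\lambda\ge0,\,s}\Big\{\epsilon^2\lambda+\frac1I\sum_is_i:\ \tau(x;\hat\xi_i,r_m)\le s_i+\lambda r_{m-1}^2\ \ \forall i\in[I],\ m=0,\dots,\bar m\Big\}.
\end{equation}
Substituting \eqref{eq:tau} gives a semidefinite program with $I(\bar m+1)$ quadratic rules, in which $x$ enters linearly. For the robust problem, one quadratic rule suffices.

\begin{thm}[Simulation]\label{thm:sim}
If $\Xi$ is bounded, then for every $x\in\mathcal X$ and $\alpha=20K^{1/4}$,
\[
\cZ(x)\le\cZ_\qdr(x)\le\cZ_\sdp(x;\alpha\epsilon,\Xi_\alpha).
\]
\end{thm}

\begin{proof}
Given $i$ and $\xi\in\Xi$, let $m\ge0$ be the first index with $\|\xi-\hat\xi_i\|\le r_m$. Every feasible solution of \eqref{eq:qdr} satisfies $Z(x,\xi)\le\tau(x;\hat\xi_i,r_m)\le s_i+\lambda\|\xi-\hat\xi_i\|^2$. Integrating with respect to $\mathbb P_i$ and averaging over $i$ proves the first inequality.

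By linear programming duality, there are weights $\theta_{im}\ge0$ with $\sum_m\theta_{im}=1$ for each $i$ and
\[
\frac1I\sum_{i,m}\theta_{im}r_{m-1}^2\le\epsilon^2,\qquad\frac1I\sum_{i,m}\theta_{im}\,\tau(x;\hat\xi_i,r_m)=\cZ_\qdr(x).
\]
Let $L_{im}$ be the functional of Lemma~\ref{lem:sim} for $\hat\xi_i$ and $r_m$. The functionals $L_i=\sum_m\theta_{im}L_{im}$ are admissible for $\Xi_\alpha$, and their objective value in \eqref{eq:sdp} is at least $\cZ_\qdr(x)$. As $r_m^2\le\epsilon^2+4r_{m-1}^2$, they use a budget of at most $80\sqrt K\cdot5\epsilon^2=\alpha^2\epsilon^2$.
\end{proof}

\begin{coro}[Optimal Exponent]
For all robust problems with $\Xi=[-1,1]^K$ and $h=0$, represented with one sample at the origin and $\epsilon=\sqrt K$, we have $\cZ_\qdr(x)\le41K^{1/4}\cZ_\sdp(x;\epsilon,\Xi)$. Neither here nor in Theorem~\ref{thm:sim} can the exponent $1/4$ be lowered.
\end{coro}

\begin{proof}
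Here $\Xi_\alpha=(1+2\alpha)\Xi$. The bound $\cZ_\sdp$ is non-decreasing in $\epsilon$, and it is positively homogeneous in $(\epsilon,\Xi)$ because $h=0$. Thus $\cZ_\sdp(x;\alpha\epsilon,\Xi_\alpha)\le(1+2\alpha)\cZ_\sdp(x;\epsilon,\Xi)$, and Theorem~\ref{thm:sim} gives the first claim. A smaller exponent in either statement would contradict Theorem~\ref{thm:main}(ii) for small $\gamma$, since quadratic rules form a preselected linear scheme of polynomial size by Example~\ref{ex:covered}(a).
\end{proof}

\subsection{No Dominance in the Opposite Direction}

Although the $\mathcal C^0$ approximation is more accurate than quadratic rules in the experiments of~\cite{HK}, it can also be much less accurate.

\begin{ex}[Quadratic Rules Can Be Better]
Let $H$ be a $K\times K$ Hadamard matrix, and consider the robust problem over $[-\theta,\theta]^K$, $0<\theta\le1$, with
\[
Z(\xi)=\min\Big\{y_0:\ y_0\ge0,\ \ y_0\ge\sum_{l\in[K]}y_l-K^{3/2},\ \ y_l\ge\pm(H\xi)_l\ \ \forall l\in[K]\Big\}.
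\]
The quadratic rule $y_0=0$, $y_l=((H\xi)_l^2+K)/(2\sqrt K)$ is feasible in \eqref{eq:tau}, because $\|H\xi\|^2=K\|\xi\|^2$. Hence $\cZ=\cZ_\qdr=0$.

The dual variables can be written as $1-s$, $s$ and $(s\pm u_l)/2$, and the dual objective is $u^\top H\xi-K^{3/2}s$. Define $L[1]=1$,
\[
L[s]=L[s^2]=\frac1K,\qquad L[uu^\top]=\frac{\mathbb I}K,\qquad L[u\xi^\top]=\frac{\theta H}K,\qquad L[\xi\xi^\top]=\theta^2\mathbb I,
\]
and let all other moments vanish. The moment matrix is positive semidefinite since $HH^\top=K\mathbb I$. The required products are non-negative since $|L[u_lu_{l'}]|\le L[s^2]$, $|L[u_l\xi_{l'}]|\le\theta L[s]$ and $|L[\xi_l\xi_{l'}]|\le\theta^2$. Thus $L$ is admissible, and $\cZ_\sdp\ge\theta K-\sqrt K$. Quadratic rules certify the value zero on the whole unit box, whereas the $\mathcal C^0$ approximation cannot do so unless the box is shrunk by a factor of at least $\sqrt K$.
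\end{ex}

\begin{thebibliography}{99}\small
\bibitem{AD} A.~Ardestani-Jaafari and E.~Delage. Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. \emph{INFORMS Journal on Computing}, 33(3), 2021.
\bibitem{BGGN} A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski. Adjustable robust solutions of uncertain linear programs. \emph{Mathematical Programming}, 99(2), 2004.
\bibitem{BR} D.~Bertsimas and F.~de~Ruiter. Duality in two-stage adaptive linear optimization: Faster computation and stronger bounds. \emph{INFORMS Journal on Computing}, 28(3), 2016.
\bibitem{BG} D.~Bertsimas and V.~Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. \emph{Mathematical Programming}, 134(2), 2012.
\bibitem{BIP} D.~Bertsimas, D.~A. Iancu, and P.~A. Parrilo. A hierarchy of near-optimal policies for multistage adaptive optimization. \emph{IEEE Transactions on Automatic Control}, 56(12), 2011.
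\bibitem{BSS} D.~Bertsimas, S.~Shtern, and B.~Sturt. Two-stage sample robust optimization. \emph{Operations Research}, 70(1), 2022.
\bibitem{BFPS} G.~Braun, S.~Fiorini, S.~Pokutta, and D.~Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Mathematics of Operations Research}, 40(3), 2015.
\bibitem{BM} M.~Braverman and A.~Moitra. An information complexity approach to extended formulations. In \emph{ACM Symposium on Theory of Computing}, 2013.
\bibitem{CLRS} S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{Journal of the ACM}, 63(4), 2016.
\bibitem{EG} O.~El~Housni and V.~Goyal. Piecewise static policies for two-stage adjustable robust linear optimization. \emph{Mathematical Programming}, 169(2), 2018.
\bibitem{GWK} A.~Georghiou, W.~Wiesemann, and D.~Kuhn. Generalized decision rule approximations for stochastic programming via liftings. \emph{Mathematical Programming}, 152, 2015.
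\bibitem{GH} B.~L. Gorissen and D.~den Hertog. Robust counterparts of inequalities containing sums of maxima of linear functions. \emph{European Journal of Operational Research}, 227(1), 2013.
\bibitem{HK} G.~A. Hanasusanto and D.~Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. \emph{Operations Research}, 66(3), 2018. arXiv:1609.07505.
\bibitem{L} V.~Lecl\`ere. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.
\bibitem{P} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}, Chapter~2. Cambridge University Press, 1989.
\bibitem{R} T.~J. Rivlin. \emph{Chebyshev Polynomials}, second edition. Wiley, 1990.
\bibitem{XB} G.~Xu and S.~Burer. A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides. \emph{Computational Optimization and Applications}, 70(1), 2018.
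\bibitem{XH} G.~Xu and G.~A. Hanasusanto. Improved decision rule approximations for multi-stage robust optimization via copositive programming. arXiv:1808.06231.
\bibitem{Y} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43(3), 1991.
\bibitem{ZHS} J.~Zhen, D.~den Hertog, and M.~Sim. Adjustable robust optimization via Fourier--Motzkin elimination. \emph{Operations Research}, 66(4), 2018.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:pisier}}

We use the following consequence of V.~Markov's coefficient inequality~\cite{R}. If a real polynomial of degree at most $m$ is bounded by one in modulus on $[-1,1]$, then its coefficient of $s^l$ is at most $m^l$ in modulus.

\begin{proof}[Proof of Lemma~\ref{lem:pisier}]
If $|f|\le1$, then $|U_\delta f|\le1$ and $|\hat f(A)|\le1$ for all $A$. There are at most $1+K^k$ sets with $|A|\le k$, so $H_V\le2+K^k\le3K^k$.

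For each $v$, choose a maximizer $f^v$ in the definition of $H_V(v)$ for which the sum inside the absolute value is non-negative. Define the polynomial
\[
\Phi(s)=\EE_v\,U_sf^v(v)=\sum_{l=0}^K\phi_ls^l .
\]
Then $|\Phi|\le1$ on $[-1,1]$, and $\EE_vH_V(v)=\sum_{l>k}\phi_l\delta^l$.

Let $\Lambda$ be the operator that multiplies $\hat f(A)$ by the sign of $\phi_{|A|}$. It is a contraction in $L_2$ of the uniform distribution on $\cV$. Let $e_1,\dots,e_d$ be an orthonormal basis of $V$ in this space. The coordinate vector of each $f^v$ has Euclidean norm at most one. The Cauchy--Schwarz and Jensen inequalities therefore give
\[
\sum_l|\phi_l|=\EE_v\,\Lambda f^v(v)\le\EE_v\Big(\sum_{i\in[d]}\big(\Lambda e_i(v)\big)^2\Big)^{1/2}\le\sqrt d\le2^m .
\]
Consequently, the terms of $\Phi$ of degree above $m$ contribute at most one in modulus on $[-\frac12,\frac12]$. The truncation of $\Phi$ at degree $m$ is thus bounded by two on that interval. Markov's inequality, after rescaling, yields $|\phi_l|\le2(2m)^l$ for $l\le m$. For $l>m$ the same bound follows from $|\phi_l|\le2^m$. As $2m\delta\le\frac12$, we conclude that
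\[
\EE_vH_V(v)\le2\sum_{l>k}(2m\delta)^l\le2(2m\delta)^k .\qedhere
\]
\end{proof}
\end{document}
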